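# Convergence and non-convergence of the quantum information bottleneck algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi and Yang stated that their algorithm for the quantum information bottleneck converges whenever its acceleration parameter $\gamma$ is at least a threshold $\gamma_*$. We show that this statement is false in general, and we prove a stronger one for faithful sources, which form an open dense class. For these sources the trajectory has finite length and the objective reaches its limit at the rate $o(1/(n\log^2n))$, even when the input system is quantum and the limit is singular. We also find $\gamma_*$ in closed form and prove convergence below it. With a descent test, every $\gamma>\gamma_*/2$ is admissible on faithful classical-quantum sources.

## 1 Introduction

Many learning tasks ask for a short description $T$ of data $X$ that remains informative about a target $Y$. The information bottleneck [1, 2] expresses this trade-off as the minimization of
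$$f=H(T)-\alpha H(T|X)-\beta I(T:Y).$$
When some of the systems are quantum, one speaks of the quantum information bottleneck (QIB) [3]. The problem is nonconvex and is solved by iteration, so it matters whether the iteration settles on an encoder.

Building on the reference [4], Hayashi and Yang [5] introduced an algorithm for classical $X$ with step size $1/\gamma$. They proved that $f$ decreases when $\gamma\ge\gamma_*$, for a certain supremum $\gamma_*\le\alpha$. Their convergence theorem [5, Theorem 3] asserts that the encoders then converge. They left open the case of quantum $X$ and the computation of $\gamma_*$. The reference [6] extended the algorithm to quantum $X$.

The arguments in [5, 6] show that the relative entropies between consecutive iterates are summable. This does not make the iterates a Cauchy sequence. The recent paper [7] distinguishes the two properties, and obtains convergence when all accumulation points have full rank and the full-rank fixed point is unique. These assumptions do not suit QIB, whose fixed points come in unitary orbits. For commuting variables, convergence to boundary points was recently proved for wiretap optimization [8] and for Bregman methods with separable kernels [9, 10]. Those results do not cover a quantum memory $T$.

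This paper improves the convergence theorem of [5] in three directions.

First, we prove convergence for every faithful source, with classical or quantum $X$, from every positive definite initial point (Theorem 1). For classical $X$, faithful means that the states $\rho_{Y|x}$ have a common support. We obtain finite length and a rate, with no assumption on the limit.

Second, we show that $\gamma_*=\alpha-\min\{1,\beta u\}$ for an explicit number $u$ (Theorem 5). On faithful sources $u=0$, so the hypothesis of [5, Theorem 3] allows no acceleration there. We nevertheless prove convergence with fixed $\gamma<\gamma_*$ when $\alpha=1$ (Theorem 6), and with any $\gamma>\alpha/2$ once a descent test is added (Theorem 8).

Third, we show that faithfulness cannot simply be dropped. For a source with classical $X,Y$ and a qutrit memory, the iteration with $\gamma=\alpha$ does not converge (Theorem 10).

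Section 2 sets up the problem and states the main theorem, and Section 3 proves it. Section 4 treats the acceleration parameter. Section 5 gives the counterexample, and Section 6 concludes.

## 2 The QIB problem and its algorithm

### 2.1 Problem definition

We use the formulation of [6]. The systems have finite dimensions $d_X,d_Y,d_T$, and $\alpha>0$, $\beta\ge0$. A source is a state $\rho_X>0$ together with a channel $\mathcal R$ from $X$ to $Y$. We restrict $Y$ to the support of $\rho_Y=\mathcal R(\rho_X)$. An encoder is an element of
$$\mathcal M=\{\sigma\ge0\text{ on }X\otimes T:\ \operatorname{Tr}_T\sigma=\rho_X\},$$
and $\mathcal M_+$ is the set of positive definite encoders. The entropies in $f(\sigma)$ are those of $\sigma$, $\sigma_T=\operatorname{Tr}_X\sigma$ and $\sigma_{YT}=\mathcal R(\sigma)$.

Tensor factors equal to the identity are omitted. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The relation $A\asymp_KB$ means $B/K\le A\le KB$. The relation $A\doteq B$ means that $A-B$ acts on $X$ alone.

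The classical-quantum (c-q) problem of [5] is the case
$$\mathcal R(A)=\sum_x\langle x|A|x\rangle\rho_x,\qquad \sigma=\sum_xP(x)|x\rangle\langle x|\otimes\sigma_x,$$
where $\rho_x=\rho_{Y|x}$ and $\sigma_x=\sigma_{T|x}$.

### 2.2 The update rule

For $\sigma\in\mathcal M_+$, put
$$B[\sigma]=\mathcal R^*(\log\sigma_{YT}-\log\sigma_T),\qquad \mathcal F[\sigma]=\alpha\log\sigma-\log\sigma_T-\beta B[\sigma].$$
The operator $\mathcal F[\sigma]$ is a gradient of $f$ on $\mathcal M_+$. The algorithm of [5, 6] maps $\sigma$ to the minimizer $\tau=\Phi_\gamma(\sigma)$ of $\operatorname{Tr}\tau\mathcal F[\sigma]+\gamma D(\tau\|\sigma)$ over $\mathcal M$. Equivalently, $\tau$ is the unique element of $\mathcal M_+$ with
$$\log\tau\doteq\Big(1-\frac\alpha\gamma\Big)\log\sigma+\frac1\gamma\log\sigma_T+\frac\beta\gamma B[\sigma].\tag{1}$$
The map $\Phi_\gamma$ is smooth by the implicit function theorem. It commutes with unitaries on $T$, and for a c-q source it preserves c-q encoders.

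Define
$$\mathcal E(\tau\|\sigma)=D(\tau_T\|\sigma_T)+\beta\big(D(\tau_{YT}\|\sigma_{YT})-D(\tau_T\|\sigma_T)\big),$$
which is nonnegative by data processing. Expanding the entropies gives
$$f(\tau)-f(\sigma)-\operatorname{Tr}(\tau-\sigma)\mathcal F[\sigma]=\alpha D(\tau\|\sigma)-\mathcal E(\tau\|\sigma).$$
For $\tau=\Phi_\gamma(\sigma)$ we have $\mathcal F[\sigma]\doteq\gamma(\log\sigma-\log\tau)$. Hence
$$f(\sigma)-f(\tau)=\gamma D(\sigma\|\tau)+(\gamma-\alpha)D(\tau\|\sigma)+\mathcal E(\tau\|\sigma).\tag{2}$$
This is the computation behind the monotonicity results of [5, 6].

### 2.3 Convergence for faithful sources

Consider a sequence $\sigma^{(n+1)}=\Phi_{\gamma_n}(\sigma^{(n)})$ with $\sigma^{(0)}\in\mathcal M_+$, and write $D_n=D(\sigma^{(n)}\|\sigma^{(n+1)})$. We introduce two conditions.

**(B1)** The source is *faithful*: the map $A\mapsto\mathcal R(A)-c(\operatorname{Tr}A)I_Y$ is completely positive for some $c>0$.

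**(B2)** There is $\kappa>0$ such that $f(\sigma^{(n)})-f(\sigma^{(n+1)})\ge\kappa D_n$ for all $n$.

Condition (B1) says that the Choi matrix of $\mathcal R$ is positive definite. By (2), condition (B2) holds with $\kappa=\alpha$ whenever all $\gamma_n\ge\alpha$.

**Theorem 1.** *Assume (B1) and (B2), and let the $\gamma_n$ lie in a compact interval $[\gamma_-,\gamma_+]\subset(\alpha/2,\infty)$. Then the following hold.*

*(i) $\sum_n\sqrt{D_n}<\infty$. Hence $\sum_n\|\sigma^{(n+1)}-\sigma^{(n)}\|_1<\infty$, and $\sigma^{(n)}$ converges to some $\sigma^*\in\mathcal M$.*

*(ii) $f(\sigma^{(n)})-f(\sigma^*)=o\big(1/(n\log^2n)\big)$ and $\min_{k\le n}D_k=o(n^{-2})$.*

*(iii) The support of $\sigma^*$ is $X\otimes T_0$, where $T_0=\operatorname{supp}\sigma_T^*$. Moreover, $\sigma^*$ is a stationary point of the QIB problem with memory $T_0$.*

*In particular, (i)–(iii) hold for every faithful source and every fixed $\gamma\ge\alpha$.*

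For comparison, the argument of [5, 6] yields $\sum_nD_n<\infty$, and thus only $\min_{k\le n}D_k=o(n^{-1})$.

## 3 Convergence analysis

The difficulty is that $\log\sigma^{(n)}$ may be unbounded while its eigenvectors move. We show that it stays bounded after weighting by the square root of the memory state, and that this suffices for an inequality of Kurdyka–Łojasiewicz type.

### 3.1 Estimates for the relative entropy

The next lemma uses the eigenbasis expansion of Nussbaum and Szkoła [11]. Part (b) is the variational form of an integral representation in [12].

**Lemma 2.** *Let $\sigma,\tau$ be positive definite states.*

*(a) $\big\|\sigma^{1/2}(\log\sigma-\log\tau)(2-\log\tau)^{-1/2}\big\|_2^2\le D(\sigma\|\tau)$.*

*(b) $D(\sigma\|\tau)=\int_0^\infty q_t(\sigma,\tau)(1+t)^{-2}\,dt$, where*
$$q_t(\sigma,\tau)=\max_L\big\{2\operatorname{Re}\operatorname{Tr}(\sigma-\tau)L-\operatorname{Tr}\tau LL^\dagger-t\operatorname{Tr}\sigma L^\dagger L\big\}.$$

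*(c) If $\sigma\asymp_K\tau$, then $D(\tau\|\sigma)\le KD(\sigma\|\tau)$.*

*Proof.* Let $\sigma$ and $\tau$ have eigenpairs $(\mu_i,u_i)$ and $(\nu_j,v_j)$, and put $p_{ij}=|\langle u_i|v_j\rangle|^2$. Then
$$D(\sigma\|\tau)=\sum_{i,j}p_{ij}\Big(\mu_i\log\frac{\mu_i}{\nu_j}-\mu_i+\nu_j\Big).\tag{3}$$

For real $z$ we have $z^2\le(2+\max\{z,0\})(z-1+e^{-z})$. This follows from Taylor's formula for $z\le0$, and from $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$. The left side of (a) is $\sum p_{ij}\mu_iz_{ij}^2/(2-\log\nu_j)$, where $z_{ij}=\log(\mu_i/\nu_j)\le-\log\nu_j$. Termwise comparison with (3) gives (a).

Maximizing over each entry $\langle v_j|L|u_i\rangle$ gives $q_t=\sum p_{ij}(\mu_i-\nu_j)^2/(\nu_j+t\mu_i)$. Integration by partial fractions returns (3), which proves (b).

If $\sigma\asymp_K\tau$, exchanging $\sigma$ and $\tau$ changes the quadratic terms in $q_t$ by at most a factor $K$. Hence $q_t(\tau,\sigma)\le Kq_t(\sigma,\tau)$, which gives (c). ∎

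### 3.2 A bound along the trajectory

Every state satisfies $\sigma_{YT}\le d_Y\sigma_T$, and (B1) gives $\sigma_{YT}\ge c\sigma_T$. By operator monotonicity of the logarithm, there is thus a constant $K_0$ with
$$\sigma_{YT}\asymp_{K_0}\sigma_T,\qquad\|B[\sigma]\|\le\|\log\sigma_{YT}-\log\sigma_T\|\le\log K_0\tag{4}$$
for all $\sigma\in\mathcal M_+$.

**Lemma 3.** *Let $\sigma\in\mathcal M_+$ and $\log\sigma=H+\Lambda+Z$, with Hermitian $H$ on $T$ and $\Lambda$ on $X$. Suppose that $\|Z\|\le M$ and $-\log d_T\le\lambda_{\max}(H)\le0$. Then $\|\Lambda\|$ is bounded in terms of $M$, $\rho_X$ and $d_T$.*

*Proof.* Since $\log\sigma\le0$, we have $\Lambda\le M+\log d_T$. Since $\operatorname{Tr}\sigma\log\sigma\ge-\log(d_Xd_T)$ and $H\le0$, we have $\operatorname{Tr}\rho_X\Lambda\ge-M-\log(d_Xd_T)$. As $\rho_X>0$, these two inequalities bound $\|\Lambda\|$. ∎

**Lemma 4.** *Under the assumptions of Theorem 1, put $\omega_n=\sigma_T^{(n)}$. Then $\|\omega_n^{1/2}\log\sigma^{(n)}\|_2$ and $\|\omega_n^{1/2}\log\sigma^{(n+1)}\|_2$ are bounded in $n$.*

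*Proof.* Set $H_0=0$ and $Z_0=\log\sigma^{(0)}$, and define
$$H_{n+1}=\Big(1-\frac\alpha{\gamma_n}\Big)H_n+\frac1{\gamma_n}\log\omega_n-c_n,\qquad Z_{n+1}=\Big(1-\frac\alpha{\gamma_n}\Big)Z_n+\frac\beta{\gamma_n}B[\sigma^{(n)}].\tag{5}$$
Here the scalar $c_n$ is chosen so that $\lambda_{\max}(H_{n+1})=0$. By (1), we have $\log\sigma^{(n)}\doteq H_n+Z_n$. Since $\sup_n|1-\alpha/\gamma_n|<1$, the bound (4) shows that $Z_n$ is bounded. Lemma 3 then gives
$$\sup_n\|\log\sigma^{(n)}-H_n\|<\infty.\tag{6}$$

The function $x\log^2x$ is bounded on $(0,1]$. Hence (6) bounds $\operatorname{Tr}\sigma^{(n)}H_n^2=\operatorname{Tr}_T\omega_nH_n^2$. Therefore $\omega_n^{1/2}H_n$ is bounded, and the first claim follows from (6).

By (B2) and the boundedness of $f$, the sequence $D_n$ is bounded. So is $\operatorname{Tr}\sigma^{(n)}\log\sigma^{(n+1)}$, which equals $-c_n+O(1)$ by (5) and (6). Thus $c_n$ is bounded. Multiplying the first equation of (5) by $\omega_n^{1/2}$ now bounds $\omega_n^{1/2}H_{n+1}$, and (6) gives the second claim. ∎

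### 3.3 Proof of Theorem 1

Call a set or function *definable* if it is given by a first-order formula in $+,\times,<,\exp$ with real parameters. Matrix logarithms and powers are definable through the spectral theorem, and hence so are $f$ and $\Phi_\gamma$. We use three published facts.

- Every definable subset of $\mathbb R$ is a finite union of points and intervals [13].
- Every definable family of nonempty sets has a definable selection [14, Chapter 6].
- A definable real function on $(0,\epsilon)$ is $C^1$, monotone and of constant sign on some interval $(0,\epsilon')$ [14, Chapters 3 and 7].

The idea of following a definable curve across the level sets is due to Kurdyka [15]. The telescoping in Step 3 is standard [16].

**Step 1: a definable set containing the trajectory.** By (B2), the values $f(\sigma^{(n)})$ decrease to a limit $f_\infty$, and $D_n\to0$. Put $r_n=f(\sigma^{(n)})-f_\infty$. If some $r_n$ vanishes, the sequence is eventually constant and (i) and (ii) hold. So assume that all $r_n>0$.

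By Lemma 4, there is $C$ such that each pair $(\sigma,\tau)=(\sigma^{(n)},\sigma^{(n+1)})$ satisfies
$$\operatorname{Tr}\sigma_T^{1/2}(2-\log\tau)\le C.\tag{7}$$
Fix a basis of $T$. Let $\mathcal S_r$ be the set of triples $(\sigma,\tau,\gamma)$ such that

- $\sigma\in\mathcal M_+$, $\gamma\in[\gamma_-,\gamma_+]$ and $\tau=\Phi_\gamma(\sigma)$;
- $f(\sigma)=f_\infty+r$, the state $\sigma_T$ is diagonal, and (7) holds.

After conjugation by a unitary on $T$, the $n$-th step belongs to $\mathcal S_{r_n}$. The family is definable and $r_n\to0$, so $\mathcal S_r$ is nonempty for all small $r>0$. The definable function
$$\varphi(r)=\inf_{\mathcal S_r}\sqrt{D(\sigma\|\tau)}$$
satisfies $\varphi(r_n)\le\sqrt{D_n}$.

**Step 2: if $\psi$ is definable and $\psi>\varphi$ near $0$, then $1/\psi$ is integrable near $0$.** Select a definable curve $(\sigma(r),\tau(r),\gamma(r))\in\mathcal S_r$ with $D(\sigma\|\tau)\le\psi^2$, and let $A=\sigma^{1/2}$. For small $r$, the real and imaginary parts of the entries of $A$ are $C^1$, monotone and of constant sign.

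Differentiating $f(\sigma(r))=f_\infty+r$ and using $\operatorname{Tr}_T\sigma'=0$, we obtain
$$
\begin{aligned}
1&=\gamma\operatorname{Tr}\sigma'(\log\sigma-\log\tau)=2\gamma\operatorname{Re}\operatorname{Tr}A(\log\sigma-\log\tau)A'\\
&\overset{(a)}\le2\gamma_+\psi\,\big\|(2-\log\tau)^{1/2}A'\big\|_2
\overset{(b)}\le2\gamma_+\sqrt C\,\psi\,\big\|\sigma_T^{-1/4}A'\big\|_2.
\end{aligned}\tag{8}
$$
Here $(a)$ follows from the Cauchy–Schwarz inequality and Lemma 2(a). Step $(b)$ follows from (7), which states that $\|(2-\log\tau)^{1/2}\sigma_T^{1/4}\|_2^2\le C$.

Let $\lambda_t$ be the diagonal entries of $\sigma_T$. The squared norm of row $(x,t)$ of $A$ is $\langle x,t|\sigma|x,t\rangle\le\lambda_t$. So each real or imaginary part $a$ of an entry in this row satisfies $\lambda_t^{-1/4}\le|a|^{-1/2}$. It follows that
$$\big\|\sigma_T^{-1/4}A'\big\|_2\le\sum_{a\not\equiv0}|a|^{-1/2}|a'|.$$
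Each $|a|$ is monotone and at most $1$, so each term has integral at most $2$. Together with (8), this proves the claim.

**Step 3: proof of (i).** For $L>0$, the reciprocal of $Lr\log(1/r)$ is not integrable at $0$. By Step 2, the definable set $\{r:\varphi(r)<Lr\log(1/r)\}$ contains no interval $(0,\epsilon)$. Therefore
$$\varphi(r)\ge Lr\log(1/r)\quad\text{for all sufficiently small }r.\tag{9}$$
In particular $\varphi>0$ near $0$, and Step 2 with $\psi=2\varphi$ shows that $1/\varphi$ is integrable there. Since $\varphi$ is positive and monotone near $0$ and $\varphi(r_n)\to0$, it is nondecreasing there. For large $n$, condition (B2) gives
$$\kappa\sqrt{D_n}\le\frac{r_n-r_{n+1}}{\sqrt{D_n}}\le\frac{r_n-r_{n+1}}{\varphi(r_n)}\le\int_{r_{n+1}}^{r_n}\frac{dr}{\varphi(r)}.$$
Summation and Pinsker's inequality prove (i). By continuity, $f_\infty=f(\sigma^*)$.

**Step 4: proof of (ii).** By (B2) and (9), for large $n$,
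$$\frac1{r_{n+1}}-\frac1{r_n}\ge\frac{r_n-r_{n+1}}{r_n^2}\ge\kappa L^2\log^2\frac1{r_n}.$$
This first gives $1/r_n\ge n$ for large $n$, and then $1/r_n\ge\frac12\kappa L^2n\log^2n$ for large $n$. Since $L$ is arbitrary, the first rate follows. The second follows from $\frac n2\min_{k\le n}\sqrt{D_k}\le\sum_{k\ge n/2}\sqrt{D_k}\to0$.

**Step 5: proof of (iii).** Let $P$ be the projection onto $T_0$. For large $n$, let $P_n$ be the spectral projection of $\omega_n$ for its $\dim T_0$ largest eigenvalues. Then $P_n\to P$, and $P_n\omega_n^{-1/2}$ is bounded.

Let $S_n$ be any of $\sigma^{(n)}$, $\sigma^{(n+1)}$, $\sigma^{(n)}_{YT}$, $\omega_n$, and let $S$ be its limit. By Lemma 4 and (4), we have $\operatorname{Tr}P_n(\log S_n)^2\le C'$ for a constant $C'$.

The function $\ell_L(x)=\max\{\log x,-L\}$ is continuous on $[0,1]$, so $\operatorname{Tr}P\ell_L(S)^2\le C'$ for every $L$. Hence the support of $S$ contains the range of $P$. The converse inclusion holds because $S$ has marginal $\sigma_T^*$.

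Moreover, $0\le\ell_L(x)-\log x\le(\log x)^2/L$, so $\|P_n(\ell_L(S_n)-\log S_n)P_n\|\le C'/L$. It follows that $P_n(\log S_n)P_n$ tends to $\log S$, taken on its support. Compress (1) by $P_n$ and let $n\to\infty$. The result is $\mathcal F[\sigma^*]\doteq0$ on $X\otimes T_0$, which is stationarity. ∎

**Remark 1.** The closest earlier result is [8, Theorem 2.4]. It also uses square-root coordinates and positivity of the channels. Its proof relies on commuting variables, a bounded gradient and subanalyticity in those coordinates. Here Lemmas 2(a) and 4 replace the gradient bound, and the unitary symmetry on $T$ supplies the basis in which Step 2 works.

## 4 The acceleration parameter $\gamma$

### 4.1 The exact value of the threshold

For a c-q source, the threshold in [5, Theorem 3] is
$$\gamma_*=\sup_{\sigma\ne\tau}\Big(\alpha-\frac{\mathcal E(\sigma\|\tau)}{D(\sigma\|\tau)}\Big),$$
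where $\sigma,\tau$ range over positive definite c-q encoders. Let $Q_x$ be the projection onto the kernel of $\sum_{x'\ne x}\rho_{x'}$, and put
$$u_x=\operatorname{Tr}\rho_xQ_x,\qquad u=\min_xu_x.$$

**Theorem 5.** *For every c-q source with $d_X,d_T\ge2$, we have $\gamma_*=\alpha-\min\{1,\beta u\}$.*

*Proof.* Abbreviate the relative entropies of $\sigma$ and $\tau$ on $XT$, $YT$ and $T$ by $D$, $D_{YT}$ and $D_T$. We first show that
$$D_{YT}\ge uD+(1-u)D_T.\tag{10}$$
For $u=0$ this is data processing. Otherwise put $E_x=(u/u_x)Q_x$. In the formula for $q_t(\sigma_{YT},\tau_{YT})$, choose
$$L=I\otimes L_0+\sum_xE_x\otimes(L_x-L_0).$$
Since $\rho_xE_{x'}=0$ for $x'\ne x$, in every term containing $\rho_x$ we may replace $L$ by $\tilde L=(I-E_x)\otimes L_0+E_x\otimes L_x$. As $0\le E_x\le I$, convexity on each eigenspace of $E_x$ gives
$$\tilde L\tilde L^\dagger\le(I-E_x)\otimes L_0L_0^\dagger+E_x\otimes L_xL_x^\dagger,$$
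and likewise for $\tilde L^\dagger\tilde L$. Using $\operatorname{Tr}\rho_xE_x=u$ and maximizing over $L_0$ and the $L_x$, we obtain
$$q_t(\sigma_{YT},\tau_{YT})\ge(1-u)q_t(\sigma_T,\tau_T)+u\sum_xP(x)q_t(\sigma_x,\tau_x).$$
Lemma 2(b) yields (10). Since $0\le D_T\le D$, we conclude that
$$\mathcal E\ge D_T+\beta u(D-D_T)\ge\min\{1,\beta u\}D.$$

It remains to show that $\mathcal E/D$ can approach both $1$ and $\beta u$. The ratio is $1$ when neither $\sigma_x$ nor $\tau_x$ depends on $x$.

For the other value, let $d=d_T$ and choose $x_0$ with $u_{x_0}=u$. Take all $\sigma_x$ and $\tau_x$ equal to $I/d$, except that
$$\tau_{x_0}=\operatorname{diag}\Big(\epsilon,\frac{1-\epsilon}{d-1},\dots,\frac{1-\epsilon}{d-1}\Big).$$
As $\epsilon\to0$, we have $D=d^{-1}P(x_0)\log(1/\epsilon)+O(1)$ and $D_T=O(1)$.

The first block of $\tau_{YT}$ is $S+\epsilon P(x_0)\rho_{x_0}$, where $S=d^{-1}\sum_{x\ne x_0}P(x)\rho_x$. It is within a constant factor of $S+\epsilon I$, so its logarithm is $Q_{x_0}\log\epsilon+O(1)$. The other blocks have bounded logarithms. Hence $D_{YT}=d^{-1}P(x_0)u\log(1/\epsilon)+O(1)$, and $\mathcal E/D\to\beta u$. ∎

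Thus $\gamma_*=\alpha$ whenever the support of one $\rho_x$ lies in the span of the other supports. This covers all faithful sources and all sources with $d_X>d_Y$.

**Remark 2.** The bound (10) is a reverse data processing inequality. The reference [17] studies such inequalities over all input states, and shows that no positive constant exists for a non-unitary channel whose output dimension is at most its input dimension.

### 4.2 Convergence below the threshold

For the standard bottleneck, the unmodified algorithm converges beyond the range $\gamma\ge1$.

**Theorem 6.** *Assume (B1) and $\alpha=1$. For every $\sigma^{(0)}\in\mathcal M_+$, there is $\gamma_0<1$ such that the conclusions of Theorem 1 hold for every fixed $\gamma\ge\gamma_0$. If the first step is taken with $\gamma=1$, then $\gamma_0$ can be chosen independently of $\sigma^{(0)}$.*

The proof compares the two relative entropies in (2), as in the symmetry coefficient of [18]. No such comparison holds on all of $\mathcal M_+$, so we need an invariant region where it does.

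Let $\omega>0$ act on $T$. Fix an eigenbasis, with rank-one projections $\Pi_i$ and eigenvalues $e^{h_i}$, and put $\Delta_{ij}=|h_i-h_j|$. For $E$ on $X\otimes T$ or $Y\otimes T$, define
$$|E|_\omega=\max_{i,j}\frac{e^{\Delta_{ij}/2}}{1+\Delta_{ij}}\|\Pi_iE\Pi_j\|.$$
Since $(1+\Delta)e^{-\Delta/2}\le2$, we have $\|E\|\le2d_T^2|E|_\omega$.

**Lemma 7.** *(a) If $A\asymp_K\omega$, then $|\log A-\log\omega|_\omega\le K+K^3$.*

*(b) If $E$ is Hermitian and $|E|_\omega\le M$, then $\exp(\log\omega+E)\asymp_K\omega$, where $K$ depends only on $M$ and the dimensions.*

*Proof.* (a) Write $A-\omega=\omega^{1/2}V\omega^{1/2}$, so that $\|V\|\le K$. Applying the resolvent identity twice gives
$$(\omega+t)^{-1}-(A+t)^{-1}=\frac{\omega^{1/2}}{\omega+t}\Big[V-V\omega^{1/2}(A+t)^{-1}\omega^{1/2}V\Big]\frac{\omega^{1/2}}{\omega+t}.$$
The bracket has norm at most $K+K^3$. The left side integrates over $t>0$ to $\log A-\log\omega$. The claim follows from
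$$\int_0^\infty\frac{e^{(h_i+h_j)/2}\,dt}{(e^{h_i}+t)(e^{h_j}+t)}=\frac{\Delta_{ij}}{2\sinh(\Delta_{ij}/2)}\le(1+\Delta_{ij})e^{-\Delta_{ij}/2}.$$

(b) We may assume $M\ge1$. Let $v$ be a unit eigenvector of $\log\omega+E$ with eigenvalue $h$. Put $\delta_i=|h-h_i|$, and order the indices so that $\delta_i$ is nondecreasing. Let $z_i=e^{\delta_i/2}\|\Pi_iv\|$ and $z=\sum_iz_i$. With $w_{ij}=\Delta_{ij}-\delta_i+\delta_j\ge0$, the eigenvalue equation gives
$$\delta_iz_i\le M\sum_j(1+w_{ij}+\delta_i-\delta_j)e^{-w_{ij}/2}z_j\le2Mz+M\delta_i\sum_{j<i}z_j.$$
Fix $L>0$. Use this bound when $\delta_i\ge L$, and use $z_i\le e^{L/2}$ otherwise. In both cases,
$$z_i\le e^{L/2}+\frac{2Mz}L+M\sum_{j<i}z_j.$$
Induction on $i$ gives $z\le d_T(1+M)^{d_T}(e^{L/2}+2Mz/L)$. The choice $L=4Md_T(1+M)^{d_T}$ bounds $z$ in terms of $M$ and $d_T$.

This holds for every eigenvector. So for $A=\exp(\log\omega+E)$, both $\omega^{-1/2}A^{1/2}$ and $\omega^{1/2}A^{-1/2}$ are bounded, which is the claim. ∎

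*Proof of Theorem 6.* Only $\gamma\le1$ needs attention. Suppose that
$$\sigma\asymp_K\sigma_T,\qquad\tfrac12<\gamma\le1,\qquad(1/\gamma-1)(K+K^3)\le1.\tag{11}$$
By (1), the encoder $\tau=\Phi_\gamma(\sigma)$ satisfies $\log\tau=\log\sigma_T+E+\Lambda$, where $\Lambda$ acts on $X$ and
$$E=(1-1/\gamma)(\log\sigma-\log\sigma_T)+(\beta/\gamma)B[\sigma].$$
The map $\mathcal R^*$ is a contraction on each block. Hence (4) and Lemma 7(a) give $|E|_{\sigma_T}\le1+2\beta(K_0+K_0^3)$. Lemma 3 then bounds $|\Lambda|_{\sigma_T}=\|\Lambda\|$.

By Lemma 7(b), we have $\tau\asymp_{K_1}\sigma_T$ with $K_1$ independent of $\sigma$, $K$ and $\gamma$. Taking the partial trace over $X$ shows that $\tau\asymp_{K_2}\tau_T$ with $K_2=d_XK_1^2$.

Choose $K\ge K_2$ with $\sigma^{(0)}\asymp_K\sigma_T^{(0)}$. For $\gamma$ close enough to $1$, induction shows that (11) holds at every step, and that $\sigma^{(n+1)}\asymp_{KK_1}\sigma^{(n)}$. By (2) and Lemma 2(c),
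$$f(\sigma^{(n)})-f(\sigma^{(n+1)})\ge\big(\gamma-(1-\gamma)KK_1\big)D_n.$$
This is (B2) for $\gamma$ close enough to $1$, so Theorem 1 applies. Finally, for $\gamma=1$ the last condition in (11) holds for every $K$. After one such step we may therefore take $K=K_2$. ∎

### 4.3 The range $\gamma>\alpha/2$

Much larger steps are possible if (B2) is tested during the run. Safeguards of this kind were used for the overrelaxed Sinkhorn algorithm in [19].

> **Algorithm 1: QIB with a descent test**
>
> 1. Choose $\gamma>\alpha/2$, $0<\kappa<\min\{\alpha,2\gamma-\alpha\}$ and $\sigma^{(0)}\in\mathcal M_+$.
> 2. At step $n$, compute $\tau=\Phi_\gamma(\sigma^{(n)})$.
> 3. If $f(\sigma^{(n)})-f(\tau)\ge\kappa D(\sigma^{(n)}\|\tau)$, set $\sigma^{(n+1)}=\tau$. Otherwise set $\sigma^{(n+1)}=\Phi_\alpha(\sigma^{(n)})$.

**Theorem 8.** *Under (B1), Algorithm 1 satisfies the conclusions of Theorem 1. If its limit is positive definite, the test fails only finitely often.*

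*Proof.* Each step satisfies (B2), either by the test or by (2). Hence Theorem 1 applies.

For the second claim we may assume $\gamma<\alpha$. A positive definite limit is a fixed point of $\Phi_\gamma$ by Theorem 1(iii). Thus $\Phi_\gamma(\sigma^{(n)})\asymp_{K_n}\sigma^{(n)}$ with $K_n\to1$. By (2) and Lemma 2(c), the test succeeds once $\gamma-(\alpha-\gamma)K_n\ge\kappa$. ∎

Below $\alpha/2$, fixed points become linearly unstable.

**Lemma 9.** *Consider a c-q source whose states $\rho_x$ are linearly dependent, and let $d_T\ge2$. At every c-q fixed point $\sigma\in\mathcal M_+$, the derivative of $\Phi_\gamma$ has the eigenvalue $1-\alpha/\gamma$. This is less than $-1$ when $\gamma<\alpha/2$.*

*Proof.* Take a nontrivial real relation $\sum_xc_x\rho_x=0$ and a nonzero traceless Hermitian $A$ on $T$. Moving $\sigma$ in the direction $\xi=\sum_xc_x|x\rangle\langle x|\otimes A$ leaves $\sigma_{YT}$ and $\sigma_T$ unchanged.

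Let $\xi'$ be the derivative of $\Phi_\gamma$ in this direction, and put $\zeta=\xi'-(1-\alpha/\gamma)\xi$. Let $\mathcal D$ be the derivative of $\log$ at $\sigma$, which is a positive definite map. Differentiating (1) gives $\mathcal D(\zeta)\doteq0$. Since $\operatorname{Tr}_T\zeta=0$, we get $\operatorname{Tr}\zeta\mathcal D(\zeta)=0$, so $\zeta=0$. ∎

This is consistent with the experiment in [5, Fig. 2], where $\alpha=1$ and the algorithm converges for $\gamma=0.55$ but not for $\gamma=0.45$.

## 5 Non-convergence without faithfulness

**Theorem 10.** *There is an absolute constant $\beta_0$ with the following property. For all $\alpha>0$ and $\beta>\beta_0\alpha$, there are a source with classical $X,Y$ and a positive definite c-q encoder with $d_T=3$ from which the iteration of $\Phi_\alpha$ does not converge.*

Since $\alpha\ge\gamma_*$, this contradicts [5, Theorem 3] as stated, including the case $\alpha=\gamma=1$. The recent counterexamples for related first-order methods use a specially built mirror map [20] or a non-analytic objective [21]. Here the entropy and the form of the objective are prescribed.

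The construction reduces the iteration to two qutrit states $s$ and $b$. The state $s$ approaches a pure state very slowly. Its remaining tilt turns $b$ by amounts that are not summable. In this section, $\doteq$ means equality up to a multiple of $I_T$.

### 5.1 The source

Write $T=\mathbb Ce_0\oplus\mathbb C^2$, and use a tilde for the lower $2\times2$ block of a matrix. Put
$$\tilde J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad J=0\oplus\tilde J,\qquad R=e^{\pi J/4}.$$
Let $\Gamma$ be the group generated by $R$ and the cyclic shift of an orthonormal eigenbasis of $R$. In that basis its elements are monomial matrices whose nonzero entries are eighth roots of unity, so $\Gamma$ is finite. It is irreducible because $R$ has distinct eigenvalues and the shift permutes its eigenlines transitively. Therefore the maps
$$\Pi(A)=\tfrac12(A+R^4AR^4),\qquad\Delta(A)=\tfrac14\big(A+(\operatorname{Tr}A)I\big)$$
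are mixtures of conjugations by elements of $\Gamma$. The map $\Pi$ deletes the off-diagonal blocks.

Let $N\ge30$ be an absolute constant, to be fixed below. Define weights $w_{ij}$ and channels $\mathcal C_{ij}$ by the following table.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_{1j}$ | $1$ | $4N$ | $0$ | $4$ | $4$ | $4$ |
| $\mathcal C_{1j}$ | id | $\Delta$ | id | $\Delta\Pi$ | $\Delta$ | $\Delta\Pi$ |
| $w_{2j}$ | $0$ | $0$ | $4N$ | $0$ | $4$ | $4$ |
| $\mathcal C_{2j}$ | id | id | $\Delta$ | id | $\Delta\Pi$ | $\Delta(R\,\cdot\,R^{\mathsf T})$ |

Write $\mathcal C_{ij}(A)=\sum_{k\in\Gamma}\mu_{ij}(k)kAk^\dagger$ with probability distributions $\mu_{ij}$. Let $X$ be uniform on $\{1,2\}\times\Gamma$, and set
$$P\big(Y=(j,h)\,\big|\,X=(i,g)\big)=\frac\alpha\beta\,w_{ij}\,\mu_{ij}(h^{-1}g),\qquad h\in\Gamma.$$
The remaining probability goes to an erasure symbol. It is positive when $\beta/\alpha>\beta_0:=4N+13$.

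Consider encoders of the form $\sigma_{(1,g)}=gsg^\dagger$ and $\sigma_{(2,g)}=gbg^\dagger$. By irreducibility, both $\sigma_T$ and the state of $T$ given an erasure equal $I/3$. The state of $T$ given $Y=(j,h)$ is $h\tau_jh^\dagger$, where
$$\tau_j\propto w_{1j}\mathcal C_{1j}(s)+w_{2j}\mathcal C_{2j}(b).$$
For $\gamma=\alpha$, the rule (1) therefore gives the next encoder as
$$\log\sigma^+_{(i,g)}\doteq\frac\beta\alpha\sum_yP(y|i,g)\log\sigma_{T|y}\doteq g\Big(\sum_jw_{ij}\,\mathcal C_{ij}^*(\log\tau_j)\Big)g^\dagger.$$
So the form of the encoder is preserved. When $b_n$ is block diagonal, the iteration reads
$$
\begin{aligned}
\log s_{n+1}&\doteq\log s_n+N\log(I+s_n)+F_1(s_n,b_n),\\
\log b_{n+1}&\doteq N\log(I+b_n)+F_2(s_n,b_n),
\end{aligned}\tag{12}
$$
where
$$
\begin{aligned}
F_1(s,b)&=\log(I+\Pi s)+\log(2I+s+b)+\log(2I+\Pi s+RbR^{\mathsf T}),\\
F_2(s,b)&=\Pi\log(2I+s+b)+R^{\mathsf T}\log(2I+\Pi s+RbR^{\mathsf T})R.
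\end{aligned}
$$
We have $\|F_1\|<4$ and $\|F_2\|<3$. All matrices below are real.

Let $\mathcal B$ be the compact set of real states $b=p_0\oplus\tilde b$ such that the eigenvalues $p_1\ge p_2$ of $\tilde b$ satisfy $p_1\ge0.9$. This set is invariant under (12). Indeed, $F_2$ is block diagonal, and the top eigenvalue of $N\log(I+b)$ exceeds the others by more than $N/2$. After adding $F_2$, the top eigenvalue stays in the lower block with a gap of at least $N/2-6\ge4$. Finally, $(1+2e^{-4})^{-1}>0.9$.

### 5.2 The motion of $s$

For small $y\in\mathbb R^2$, put $v=(\sqrt{1-|y|^2},\,y)$, $P=vv^{\mathsf T}$ and $Q=I-P$. For $b\in\mathcal B$ and $t\in[0,1]$, define
$$\ell(t)=\log\frac{3+p_0}{2+t},\qquad m(t)=\int_0^1\frac{d\lambda}{\lambda(3+p_0)+(1-\lambda)(2+t)},$$
and the $2\times2$ matrices
$$G(b)=\log2+\ell(\tilde b)+\tilde R\,\ell(\tilde b)\tilde R^{\mathsf T},\qquad W(b)=G(b)-m(\tilde b).$$

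At $y=0$ we have $F_1(P,b)\doteq-(0\oplus G(b))$. Only the middle term of $F_1$ changes to first order in $y$. Since $m$ is the divided difference of $\log$, that change is off-diagonal with lower-left block $m(\tilde b)y$. Hence, uniformly on $\mathcal B$,
$$QF_1(P,b)v=-\big(0,\,W(b)y\big)+O(|y|^2).\tag{13}$$

The functions $\ell$ and $m$ are strictly decreasing with values in $[0,\frac12]$. The matrices $m(\tilde b)$ and $\tilde R\ell(\tilde b)\tilde R^{\mathsf T}$ are thus not scalar, and their axes differ by $\pi/4$. Consequently
$$\tfrac16\le W(b)\le2,\qquad[G(b),W(b)]\ne0.\tag{14}$$

Put $\nu=N\log2$ and $K_n=\lambda_{\max}(\log s_n)-\log s_n$. We number the iterates from a large integer $n_0$. Start from any positive definite $b_{n_0}\in\mathcal B$, and from the state $s_{n_0}$ with $K_{n_0}=\nu n_0Q$, where $|y|=\epsilon$.

**Lemma 11.** *For suitable absolute constants $N,\epsilon,n_0$, the following hold for all $n\ge n_0$.*

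*(a) The kernel of $K_n$ is spanned by $v_n=(\sqrt{1-|y_n|^2},\,y_n)$, and the other two eigenvalues lie in $[(\nu-10)n,(\nu+10)n]$.*

*(b) $\epsilon(n_0/n)^{1/4}\le|y_n|\le\epsilon$.*

*Moreover, $y_n\to0$.*

*Proof.* We use induction. All implied constants are absolute. Let $P_n,Q_n$ be the projections associated with $v_n$. By (a), we have $s_n=P_n+O(e^{-n})$. So (12) gives
$$K_{n+1}\doteq K_n+\nu Q_n-E_n,\qquad E_n=F_1(P_n,b_n)+O(Ne^{-n}).\tag{15}$$
For large $n_0$ we have $\|E_n\|\le5$. The lowest eigenvalue of $K_n+\nu Q_n-E_n$ then lies in $[-5,5]$. Weyl's inequality gives the eigenvalue bounds in (a) at time $n+1$. The same bounds hold for the compression $C_n$ of $K_{n+1}$ to $v_n^\perp$.

Since $C_n$ is invertible, the kernel of $K_{n+1}$ is spanned by a vector $v_n+\xi_n$ with $\xi_n\perp v_n$. Applying $Q_n$ to $K_{n+1}(v_n+\xi_n)=0$ gives
$$\xi_n=C_n^{-1}Q_nE_nv_n,\qquad v_{n+1}=\frac{v_n+\xi_n}{\sqrt{1+|\xi_n|^2}}.\tag{16}$$
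We have $\nu(n+1)C_n^{-1}=Q_n+O(1/\nu)$. With (13), this yields
$$y_{n+1}=y_n-\frac{W(b_n)y_n+O\big(|y_n|/\nu+|y_n|^2+Ne^{-n}\big)}{\nu(n+1)}.$$
Choose $N$ large, then $\epsilon$ small, and then $n_0$ large, so that (b) makes the error term at most $|y_n|/12$. By (14) and $\nu\ge12$,
$$1-\frac1{4(n+1)}\le\frac{|y_{n+1}|}{|y_n|}\le1-\frac1{12\nu(n+1)}.$$
The left side is at least $(n/(n+1))^{1/4}$, which proves (b) at time $n+1$. The right side shows that $y_n\to0$. ∎

In particular,
$$\sum_n|y_n|^2=\infty,\qquad e^{-n}=o(|y_n|^2).\tag{17}$$

### 5.3 Proof of Theorem 10

Suppose that $b_n\to b\in\mathcal B$. Put $W=W(b)$ and $\hat G=\nu+G(b)$.

**Step 1: the direction of $y_n$ converges.** Average (15) over $n$. Since the lowest eigenvalue of $K_n$ is $0$ and $\hat G>0$, we obtain $K_n/n\to0\oplus\hat G$. Then (13), (16) and (17) give
$$y_{n+1}=y_n-\frac{\hat G^{-1}Wy_n+o(|y_n|)}{n+1}.$$
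The matrix $\hat G^{-1}W$ is similar to a positive definite matrix, and it is not scalar by (14). So it has two distinct positive eigenvalues. The polar angle $\phi_n$ of $y_n$ obeys
$$\phi_{n+1}-\phi_n=\frac{\Psi(\phi_n)+o(1)}{n+1},\qquad\Psi(\phi)=-(\tilde Jw_\phi)^{\mathsf T}\hat G^{-1}Ww_\phi,$$
where $w_\phi=(\cos\phi,\sin\phi)$. This quadratic form vanishes exactly on the two eigenlines, so the $\pi$-periodic function $\Psi$ takes both signs.

Fix a point where $\Psi\ne0$. For large $n$, the sequence $\phi_n$ can cross this point and its translates by $\pi\mathbb Z$ only in the direction of the sign of $\Psi$. Using one such point of each sign shows that $\phi_n$ is bounded. It also converges, since otherwise it would cross such a point infinitely often in both directions. Because $\sum1/n=\infty$, the limit is a zero of $\Psi$.

Thus $y_n/|y_n|\to w$, where $Ww=a\hat Gw$ for some $a>0$. If $w$ were an eigenvector of $W$, it would also be one of $\hat G$, and these symmetric $2\times2$ matrices would commute. By (14), we therefore have
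$$c:=(\tilde Jw)^{\mathsf T}Ww\ne0.$$

**Step 2: the state $b_n$ keeps turning.** With $\eta(x)=x\log x$, the function
$$\operatorname{Tr}\eta(I+\Pi s)+\operatorname{Tr}\eta(2I+s+b)+\operatorname{Tr}\eta(2I+\Pi s+RbR^{\mathsf T})$$
is invariant when $s$ and $b$ are both conjugated by $e^{tJ}$. For block diagonal $b$, its derivative at $t=0$ gives
$$\operatorname{Tr}[J,s]F_1(s,b)+\operatorname{Tr}[J,b]F_2(s,b)=0.\tag{18}$$
Hence
$$
\begin{aligned}
\operatorname{Tr}[J,b_n]\log b_{n+1}&\overset{(a)}=-\operatorname{Tr}[J,s_n]F_1(s_n,b_n)\\
&=-2(Jv_n)^{\mathsf T}F_1(P_n,b_n)v_n+O(e^{-n})\\
&\overset{(b)}=(2c+o(1))|y_n|^2.
\end{aligned}\tag{19}
$$
Here $(a)$ follows from (12), (18) and $\operatorname{Tr}[J,b_n]\log(I+b_n)=0$. Step $(b)$ follows from (13), (17) and $Jv_n=(0,\tilde Jy_n)\perp v_n$.

Let $\theta_n$ be the angle of the top eigenvector of $\tilde b_n$. Since $b_n$ converges and $p_1-p_2\ge0.8$, these angles can be chosen to converge. A direct $2\times2$ computation shows that the left side of (19) equals
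$$(p_{1,n}-p_{2,n})\,\log\frac{p_{1,n+1}}{p_{2,n+1}}\;\sin2(\theta_{n+1}-\theta_n).$$
The factor in front of the sine lies in $(0,\nu+6]$ by (12). For large $n$, the increment $\theta_{n+1}-\theta_n$ therefore has the sign of $c$, and its size is at least a constant times $|y_n|^2$. By (17), the sequence $\theta_n$ diverges. This contradiction shows that $b_n$ does not converge. ∎

## 6 Discussion and conclusion

We have shown that monotonicity alone does not make the QIB algorithm converge. On faithful sources it does converge, with finite length and a rate, also for quantum $X$ and singular limits. We have computed the threshold $\gamma_*$ left open in [5], and proved convergence below it.

Faithfulness can be enforced at a small cost. Replacing $\mathcal R$ by $(1-\epsilon)\mathcal R+\epsilon\rho_Y\operatorname{Tr}$ makes any source faithful. By continuity of the entropy, this changes $f$ uniformly by an amount that vanishes with $\epsilon$.

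Several questions remain. Theorem 1 gives stationarity on the support of the limit, not local or global optimality, and its rates are asymptotic for each trajectory. The constant $\gamma_0$ in Theorem 6 may be very close to $1$, and we do not know the best fixed $\gamma$ without a descent test. Finally, Theorem 10 uses a symmetric initial point and a qutrit memory. It leaves open whether non-convergence can occur for a qubit, or with positive probability under random initialization.

## References

1. N. Tishby, F. C. Pereira and W. Bialek, The information bottleneck method, *Proc. 37th Allerton Conference*, 368–377 (1999).
2. DJ Strouse and D. J. Schwab, The deterministic information bottleneck, *Neural Comput.* 29, 1611 (2017).
3. A. L. Grimsmo and S. Still, Quantum predictive filtering, *Phys. Rev. A* 94, 012338 (2016).
4. N. Ramakrishnan, R. Iten, V. B. Scholz and M. Berta, Computing quantum channel capacities, *IEEE Trans. Inf. Theory* 67, 946 (2021).
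5. M. Hayashi and Y. Yang, Efficient algorithms for quantum information bottleneck, *Quantum* 7, 936 (2023); arXiv:2208.10342.
6. M. Hayashi and G. Liu, Generalized quantum Arimoto-Blahut algorithm and its application to quantum information bottleneck, arXiv:2311.11188.
7. G. Liu and M. Hayashi, Conditions for global optimality in quantum Arimoto-Blahut algorithms, arXiv:2609.09731.
8. F. Salek and M. Hayashi, Relative-entropy geometry and convergence in nonconvex wiretap optimization, arXiv:2610.18785.
9. H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035.
10. H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.
11. M. Nussbaum and A. Szkoła, The Chernoff lower bound for symmetric quantum hypothesis testing, *Ann. Statist.* 37, 1040 (2009).
12. A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, *J. Math. Phys.* 40, 5702 (1999).
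13. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9, 1051 (1996).
14. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press (1998).
15. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48, 769 (1998).
16. H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137, 91 (2013).
17. P. Belzig, L. Gao, G. Smith and P. Wu, Reverse-type data processing inequality, arXiv:2411.19890.
18. H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity, *Math. Oper. Res.* 42, 330 (2017).
19. A. Thibault, L. Chizat, C. Dossal and N. Papadakis, Overrelaxed Sinkhorn-Knopp algorithm for regularized optimal transport, arXiv:1711.01851.
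20. W. Li and K. Wei, Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample, arXiv:2610.19853.
21. I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, Follow the regularized leader does not converge in constrained optimization, arXiv:2610.35004.
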